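# A Single-exponential Approximation Scheme for Junction Trees and its Application to Treewidth

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Exact propagation of evidence in a network is only as cheap as the triangulation that supports it. Consider a graph with $n$ nodes, each having a finite number of states, and let $\Theta^*$ be the least possible size of the largest clique state space in a triangulation. For every $0<\varepsilon\le1$ we give a deterministic algorithm that attains $(\Theta^*)^{1+\varepsilon}$ in time $(n\Theta^*)^{O(1/\varepsilon)}$. For fixed $\varepsilon$ this is polynomial in the cost of the best possible propagation. In particular, the treewidth $\tau$ of any graph can be approximated within a factor $1+\varepsilon$ in time $2^{O(\tau/\varepsilon)}n^{O(1/\varepsilon)}$, whereas the best ratio previously published for single-exponential time is 2. The method uses a poor junction tree to break each separator of an unknown optimal tree into small parts, which can then be replaced by minimum cuts and moved one at a time. An example is given first, followed by the proofs and an account of the running time.

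*Keywords*: APPROXIMATION SCHEME; CLIQUE STATE SPACE; JUNCTION TREE; LOCAL IMPROVEMENT; MINIMUM CUT; TREEWIDTH; TRIANGULATED GRAPHS

## 1. INTRODUCTION

In the scheme of Lauritzen and Spiegelhalter (1988), the moral graph of a causal network is triangulated once, and all later calculations take place on the resulting cliques. Their operation counts depend on the largest state space $\Theta$ of a clique and on the total state space $K$ of all cliques. They accordingly recommend care over the triangulation. In the discussion, Kong proposed minimising $\Theta$ directly, observed that this is NP-hard (Arnborg *et al.*, 1987), and turned to heuristics.

NP-hardness, however, measures effort against the size of the graph. Anyone who intends to propagate evidence has already accepted an effort of order $K$. It is therefore natural to ask how good a triangulation can be found in time polynomial in the size of the tables that will have to be stored in any case. We show that the exponent of $\Theta$ can be brought arbitrarily close to its optimum.

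Let $\Theta^*$ and $K^*$ be the minima of $\Theta$ and $K$ over all triangulations.

**Theorem.** *There is a deterministic algorithm which, given a graph with $n$ nodes, a finite state space of size at least 2 at each node, and an integer $q\ge1$, finds a triangulation with*

$$\Theta\le(\Theta^*)^{1+1/q}\tag{1.1}$$

*in time $(n\Theta^*)^{O(q)}$.*

Since $n\le K^*$ and $\Theta^*\le K^*$, the time is $(K^*)^{O(q)}$. No assumption is made about degrees, and the state spaces may be unequal. When all nodes are binary, $\Theta^*=2^{\tau+1}$, where $\tau$ is the treewidth. Taking $q=\lceil2/\varepsilon\rceil$ gives the following.

**Corollary.** *For $0<\varepsilon\le1$, a tree decomposition of width at most $(1+\varepsilon)\tau$ can be found in time $2^{O(\tau/\varepsilon)}n^{O(1/\varepsilon)}$. In particular, treewidth has a polynomial-time approximation scheme on every class of graphs with $\tau=O(\log n)$.*

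The classes in the last statement are those on which propagation with binary variables takes polynomial time.

Earlier results are summarised in Table 1. Becker and Geiger (2001) and Amir (2010) studied constant ratios with probabilistic networks in mind, and a long sequence of improvements led to the ratio 2 of Korhonen (2021). In our terms this gives tables of size about $(\Theta^*)^2$. Korhonen and Lokshtanov (2023) reached $1+\varepsilon$, but their running time contains the factor $(\Theta^*)^{O(\varepsilon^{-1}\log\log\Theta^*)}$, which is not polynomial. We know of no earlier algorithm that combines a ratio below 2 with single-exponential time.

TABLE 1
*Some algorithms for a graph with $n$ nodes and treewidth $\tau$*

| *Source* | *Ratio* | *Time* |
|---|---|---|
| Feige *et al.* (2008) | $O(\sqrt{\log\tau})$ | $n^{O(1)}$ |
| Robertson and Seymour (1995) | 4 | $2^{O(\tau)}n^2$ |
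| Bodlaender *et al.* (2016) | 3 | $2^{O(\tau)}n\log n$ |
| Korhonen (2021) | 2 | $2^{O(\tau)}n$ |
| Korhonen and Lokshtanov (2023) | $1+\varepsilon$ | $\tau^{O(\tau/\varepsilon)}n^4$ |
| Korhonen and Lokshtanov (2023) | 1 | $2^{O(\tau^2)}n^4$ |
| This paper | $1+\varepsilon$ | $2^{O(\tau/\varepsilon)}n^{O(1/\varepsilon)}$ |

Several of our tools are borrowed. The plan of repeatedly replacing a largest clique, by decomposing only as much of the graph as is needed to cover it, is that of Korhonen (2021) and Korhonen and Lokshtanov (2023). The splicing of two trees along a minimum cut goes back to Bellenbaum and Diestel (2002); see also Mazoit (2013). Our marking procedure is a form of the search game of Seymour and Thomas (1993), and adding nodes one at a time is the iterative compression of Reed *et al.* (2004). We prove the versions that we need, with unequal state spaces. What is new is a family of only $(n\Theta^*)^{O(q)}$ candidate cliques, together with the proof that it suffices.

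Three limitations should be stated. The guarantee concerns $\Theta$, and for the total state space it gives only $K\le n(\Theta^*)^{1+1/q}$. The exponent of $n$ grows with $q$, so the algorithms of Korhonen and Lokshtanov remain faster when $\tau$ is very small compared with $\log n$. Finally, the constants are large, and no claim is made for practical speed.

Sections 2 and 3 describe the method informally. Sections 4 to 7 contain the formal argument, Section 8 completes the proof of the theorem, and Section 9 discusses what remains open.

## 2. ISSUES IN IMPROVING A JUNCTION TREE

Suppose that we hold a junction tree whose largest clique $W$ is too large. An optimal tree distributes the nodes of $W$ over smaller cliques, and we should like to imitate it. There are three difficulties.

1. *Finding the separators*: those of the optimal tree may lie anywhere in the graph and are too numerous to list. We can, however, list the ways in which they might divide $W$, and compute a cheapest cut for each division.

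2. *Moving between separators*: two such cuts may have no nodes in common. A clique containing both can then have state space $(\Theta^*)^2$.

3. *Consistency*: cuts computed separately may cross, and then they do not fit into one tree.

The second difficulty is the essential one. We meet it by recording how the unknown separator divides a few further cliques of the present tree. For a suitable choice of $q$ cliques, the rest of the graph falls into pieces, none of which contains more than a fraction $1/q$ of the optimal clique size on the logarithmic scale. A cheapest cut is cheapest in each piece separately. We can therefore pass from one cut to another by changing one piece at a time, holding both versions only in the piece that is being changed.

The suitable cliques vary as we move through the optimal tree, so the cuts will in general cross. This is repaired afterwards, without any loss, by splicing.

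## 3. SIMPLE EXAMPLE

Let $a_1,\dots,a_p$ be pairwise joined, let $b_1,\dots,b_p$ be pairwise joined, and let $c_i$ be joined to $a_i$ and $b_i$. The $a$s and $b$s have four states each and the $c$s have two. One junction tree has a clique $W$ consisting of all the $a$s and $b$s, with the cliques $\{a_i,c_i,b_i\}$ attached to it. Its largest table has $16^p$ entries.

If we ask for the $a$s to be separated from the $b$s, the cheapest cut is $\{c_1,\dots,c_p\}$. Joining this cut to all the $a$s at once, and likewise to the $b$s, gives two tables with $8^p$ entries each.

Now each $c_i$ is a piece of its own when $W$ is removed. Introducing the cut one piece at a time gives the cliques $\{c_1,\dots,c_i,a_i,\dots,a_p\}$ for $i=1,\dots,p$, followed by their counterparts for the $b$s in reverse order. The largest table now has $2\times4^p$ entries, and no triangulation can do better than $4^p$. For $p=3$ the three trees have largest tables of sizes 4096, 512 and 128.

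Had the $c$s been joined to one another through a long stretch of further nodes, removing $W$ might have left a single piece. It is for this case that the further cliques of Section 2 are needed.

## 4. GRAPHS AND NOTATION

Let $G$ be an undirected graph with node set $V$. For $A\subseteq V$, the *boundary* $\mathrm{bd}(A)$ consists of the nodes outside $A$ that have a neighbour in $A$, and $\mathrm{cl}(A)=A\cup\mathrm{bd}(A)$. Two sets *touch* if they intersect or are joined by an edge. A set $S$ *separates* $A$ from $B$ if it meets every path from $A$ to $B$, including paths with a single node. We write $G-S$ for the graph with $S$ deleted.

Node $v$ has state space $\Omega_v$. The *weight* of a set is

$$w(A)=\sum_{v\in A}\log_2|\Omega_v|,$$

so that $|A|\le w(A)$. We put $k=\log_2\Theta^*$.

A *tree decomposition* is a tree with a *bag* $B(t)\subseteq V$ at each of its *sites* $t$. Both ends of each edge of $G$ must lie in a common bag, and the sites whose bags contain a given node must form a non-empty subtree. It is *reduced* if no bag is contained in a neighbouring bag. Any decomposition can be reduced by merging sites, and it then has at most $n$ sites. Making the bags of a reduced decomposition complete gives a triangulation whose cliques are these bags, and the cliques of every triangulation can be so arranged; see Golumbic (1980). Thus $k$ is the least possible maximum weight of a bag.

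Throughout Sections 5 to 7 we fix $q$ and a reduced decomposition $\mathcal T$, the *present tree*. We let $W$ be a heaviest bag of $\mathcal T$ and put $h=w(W)$. A set is *light* if its weight is strictly less than $h$.

## 5. LOCAL REPRESENTATIONS

### 5.1. *Skeletons*

A *skeleton* is the union $R$ of $W$ and at most $2q$ bags of $\mathcal T$. Its *pieces* are the connected components of $G-R$.

**Lemma 1.** *If $w(Q)\le k$, there is a skeleton $R$, using at most $q$ bags besides $W$, such that $w(Q\cap P)\le k/q$ for every piece $P$ of $R$.*

*Proof.* Root $\mathcal T$ and assign each node of $Q$ to the highest site containing it. Repeatedly select a lowest site whose remaining subtree carries assigned weight more than $k/q$, and remove that subtree. Fewer than $q$ sites are selected. Let $R$ be the union of $W$ and their bags.

Each component of the tree with the selected sites deleted carries weight at most $k/q$. The sites whose bags meet a piece $P$ form a subtree containing no selected site. They therefore lie in one such component, to which all of $Q\cap P$ is assigned. ∎

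### 5.2. *Stored Cuts*

A *labelling* of a skeleton $R$ is a partition $(Z;A_1,A_2,A_3)$ of $R$, with empty parts allowed. A *cut* for the labelling is a set $X$ with $X\cap R=Z$ which separates any two of the classes $A_1,A_2,A_3$.

**Lemma 2.** *Let $X$ and $X'$ be cuts for the same labelling. Any set which meets $R$ in $Z$, and agrees on each piece with $X$ or with $X'$, is also a cut. Consequently, if $X$ has minimum weight, then $w(X\cap P)\le w(X'\cap P)$ for every piece $P$.*

*Proof.* Suppose that some path between different classes avoids the set, and take a shortest one. It has no interior node in $R$, so its interior is empty or lies in a single piece. It therefore avoids $X$ or avoids $X'$, which is impossible. For the second statement, replace $X\cap P$ by $X'\cap P$. ∎

For every labelling of every skeleton that has a light cut, we *store* one cut of minimum weight. Ties are broken arbitrarily.

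A *candidate* is a light subset of the union of two stored cuts. A *target* is either $V$ or a component of $G-\beta$ for some candidate $\beta$.

### 5.3. *Partial Trees*

A *partial tree* is a tree decomposition of $G$ in which some leaves are declared *open*. All other sites are *closed* and must have light bags, and the neighbour of each open leaf must be closed.

The *territory* $A$ of an open leaf is the set of nodes occurring in no other bag. Every other node of the leaf's bag occurs in the neighbouring bag. Hence $\mathrm{bd}(A)$ is light, and we may and shall shrink the bag of the leaf to $\mathrm{cl}(A)$. Leaves with empty territory are deleted.

An open leaf is *harmless* if its territory is disjoint from $W$. A *solution* is a partial tree all of whose open leaves are harmless. A *certificate* for a set $C$ is a partial tree in which all open leaves are harmless, except possibly one whose territory does not touch $C$. A certificate for $V$ is therefore a solution.

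## 6. BASIC OPERATIONS

### 6.1. *Splicing*

Let $\mathcal T_1$ and $\mathcal T_2$ be tree decompositions of $G$, rooted at $r_1$ and $r_2$. Let $S$ be a set of minimum weight separating $B(r_1)$ from $B(r_2)$. Partition $V\setminus S$ into sets $L_1$ and $L_2$ with no edges between them, so that $L_i$ is disjoint from $B(r_i)$.

For a site $t$ of $\mathcal T_i$, let $U_t$ be the set of nodes occurring at $t$ or below it, and put

$$B'(t)=\{B(t)\cap L_i\}\cup(S\cap U_t).\tag{6.1}$$

Both roots receive the bag $S$. We identify them, and call the resulting tree the *splice*.

**Lemma 3.** *The splice is a tree decomposition of $G$, and $w(B'(t))\le w(B(t))$ for every site. For a non-root site $t$ with parent $p$,*

$$B'(t)\setminus B'(p)\subseteq B(t)\setminus B(p).\tag{6.2}$$

*Proof.* A node of $L_i$ keeps its subtree of $\mathcal T_i$. A node of $S$ has its subtree in each tree extended to the root. Every edge lies within $L_1\cup S$ or within $L_2\cup S$. This proves the first assertion and (6.2).

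For the weights, take $t$ in $\mathcal T_1$, the other case being symmetric. Put $D=U_t\setminus B(t)$. Then $D$ is disjoint from $B(r_1)$, and all neighbours of $D$ lie in $U_t$. The three sets

$$L_1\cup D,\qquad S'=(S\setminus D)\cup\{B(t)\cap L_2\},\qquad L_2\setminus U_t$$

partition $V$, with no edge between the first and the third. The first avoids $B(r_1)$ and the third avoids $B(r_2)$, so $S'$ separates these two bags. By the minimality of $S$,

$$w(S\cap D)\le w(B(t)\cap L_2).$$

Since $B'(t)=\{B(t)\setminus L_2\}\cup(S\cap D)$, the result follows. ∎

By (6.2), the territory of an open leaf other than a root can only shrink in a splice.

Suppose now that $r_1$ is an open leaf whose territory $A$ is disjoint from $B(r_2)$. Then $\mathrm{bd}(A)$ separates $B(r_1)=\mathrm{cl}(A)$ from $B(r_2)$, and so

$$w(S)\le w(\mathrm{bd}(A))<h.\tag{6.3}$$

In this case the common root has a light bag, and we declare it closed.

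### 6.2. *Marking*

Initially no target is marked. We apply the following rule until nothing changes.

> Mark a target $C$ if there is a candidate $\beta$ such that every component of $G-\beta$ which touches $C$ and meets $W$ is contained in a target already marked.

**Lemma 4.** *A certificate can be constructed for every marked target.*

*Proof.* We use induction on the order of marking. Let $\beta$ be the candidate used to mark $C$. Form a star with a closed centre whose bag is $\beta$. Give it one open leaf for each component of $G-\beta$ touching $C$, and one further open leaf whose territory is the union of the other components. This last territory does not touch $C$.

Consider a leaf of the first kind whose territory $A$ meets $W$. Then $A$ lies in an earlier marked target $C'$. If the certificate for $C'$ is a solution, it serves for $C$ also. Otherwise its exceptional leaf has a territory $A'$ that does not touch $C'$, so $A$ is disjoint from $\mathrm{cl}(A')$. Splice the two trees at these leaves. By Lemma 3 and (6.3), the result is a partial tree. The two leaves have disappeared, all open leaves inherited from the certificate are harmless, and no territory has grown.

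Repeat this for each leaf of the first kind that is not harmless. At the end, only the further leaf of the star can fail to be harmless. ∎

### 6.3. *Replacing a Heaviest Bag*

**Lemma 5.** *From a solution one can construct a reduced tree decomposition with no bag heavier than $h$, and with fewer bags of weight $h$ than $\mathcal T$.*

*Proof.* Root $\mathcal T$ at $W$. Subdivide its edges so that each non-root site $t$ has exactly one node $v_t$ absent from its parent's bag. This is done by introducing the new nodes of each bag one at a time. The inserted bags are proper subsets of old bags and so are light. Different sites have different nodes $v_t$.

Take the open leaves of the solution in turn, and splice each with a fresh copy of this tree rooted at $W$. Territories only shrink, so each is disjoint from $W$ when its turn comes. By (6.3), every copy of the root receives a light bag. By Lemma 3, the closed bags of the solution stay light, and each copy of a site $t$ is no heavier than its original.

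Root the final tree at a closed site of the solution. A non-root site of a copy has the same parent in every splice and in the final tree, since all the roots used after its introduction lie on the solution's side of that copy. By (6.2), a copy of $t$ therefore contains no node absent from its parent's bag, except possibly $v_t$. If it does contain $v_t$ and its parent does not, it is the highest site containing $v_t$. This can hold for at most one copy of $t$.

All other copies of $t$ can be merged into their parents. Each non-root bag of weight $h$ thus leaves at most one bag of weight $h$, and $W$ leaves none. Reducing the tree creates no new bags. ∎

## 7. TRANSFER FROM AN OPTIMAL TREE

It remains to show that marking succeeds whenever the present tree is poor.

**Proposition.** *If $h>(1+1/q)k$, then $V$ is marked.*

We assume this inequality throughout the section. The optimal tree below is used only in the proof, and is not known to the algorithm.

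### 7.1. *From Optimal Bags to Stored Cuts*

Take a tree decomposition with bags $Q_t$ of weight at most $k$. By duplicating bags and adding a root, we may suppose that each site has at most two children, and that the root has an empty bag and a single child.

For a non-root site $t$ with parent $p$, let $S_t=Q_t\cap Q_p$, and let $D_t$ be the set of nodes occurring only at $t$ or below it. Put $O_t=V\setminus(D_t\cup Q_t)$. Then $S_t,D_t,O_t$ partition $V$, and $S_t$ separates $D_t$ from $O_t$. Also $D_t\setminus Q_t$ is the disjoint union of the sets $D_c$ over the children $c$ of $t$, and $Q_t$ separates these from each other and from $O_t$.

For every site $t$, choose a skeleton $R_t$ for $Q_t$ by Lemma 1, and put $Z_t=Q_t\cap R_t$. For each non-root site we single out two stored cuts.

(a) $X_t$ is the stored cut for the labelling of $R_t$ induced by $Q_t$, the sets $D_c$ for the children $c$, and $O_t$. Here $Q_t$ supplies the part $Z$.

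(b) $Y_t$ is the stored cut for the labelling of the skeleton $R_t\cup R_p$ induced by $S_t$, $D_t$ and $O_t$. Here $S_t$ supplies the part $Z$.

Both exist, because $Q_t$ and $S_t$ are light cuts for the respective labellings.

Call a set $X$ *admissible at $t$* if

$$X\cap R_t=Z_t\quad\text{and}\quad w(X\cap P)\le w(Q_t\cap P)\ \text{ for every piece }P\text{ of }R_t.\tag{7.1}$$

Such a set has weight at most $k$, of which at most $k/q$ lies in any one piece.

By Lemma 2, $X_t$ is admissible at $t$. So is $Y_s\cup Z_t$, when $s$ is either $t$ or a child of $t$. Indeed, the skeleton $R$ defining $Y_s$ contains $R_t$, and $S_s\subseteq Q_t$. The cut $Y_s$ agrees with $S_s$ on $R$, and by Lemma 2 it is no heavier than $S_s$ on each piece of $R$. Every piece of $R_t$ is a union of pieces of $R$ and nodes of $R$, which gives (7.1).

### 7.2. *From One Cut to Another*

For $U\subseteq W\setminus X$, say that $X$ *secures* $U$ if every component of $G-X$ meeting $U$ is contained in a marked target. This property is preserved when nodes outside $U$ are added to $X$.

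**Lemma 6.** *Let $A$ and $B$ partition $R_t\setminus Z_t$. Suppose that $X$ and $X'$ are admissible at $t$, that each separates $A$ from $B$, and that $X\cup X'$ is contained in the union of two stored cuts. If $X$ secures $A\cap W$, then so does $X'$.*

*Proof.* List the pieces of $R_t$ as $P_1,\dots,P_m$. Let $X^j$ consist of $Z_t$, the part of $X'$ in the first $j$ pieces, and the part of $X$ in the others. Then $X^0=X$ and $X^m=X'$. Every $X^j$ is admissible, and by Lemma 2 it separates $A$ from $B$.

Suppose that $X^{j-1}$ secures $A\cap W$, and put $\beta=X^{j-1}\cup X^j$. The two sets differ only within $P_j$, so

$$w(\beta)\le k+k/q<h.\tag{7.2}$$

Thus $\beta$ and $X^j$ are candidates.

Let $C$ be a component of $G-X^j$ meeting $A\cap W$. It is a target, and it contains no node of $B$ or $Z_t$. Since $W\subseteq R_t$, we have $C\cap W\subseteq A$. Since $X^j\subseteq\beta$, any component of $G-\beta$ touching $C$ lies inside $C$. If such a component meets $W$, it meets $A\cap W$. It then lies in a component of $G-X^{j-1}$ meeting $A\cap W$, and hence in a marked target.

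The rule therefore marks $C$, and $X^j$ secures $A\cap W$. The lemma follows by induction on $j$. ∎

### 7.3. *From the Leaves to the Root*

We show, working upwards, that

$$Y_t\text{ secures }D_t\cap W\quad\text{for every non-root site }t.\tag{7.3}$$

Suppose that (7.3) holds for the children of $t$, if there are any. Every set used below is contained in $X_t\cup Y_s$, where $s$ is $t$ or one of its children, because $Z_t\subseteq X_t$.

First let $c$ be a child, and take $A=D_c\cap R_t$ and $B=R_t\setminus(A\cup Z_t)$. As $B\subseteq O_c$, the set $Y_c\cup Z_t$ separates $A$ from $B$. It secures $A\cap W=D_c\cap W$, by (7.3) for $c$. The cut $X_t$ also separates $A$ from $B$. By Lemma 6, $X_t$ secures $D_c\cap W$. Since this holds for each child, $X_t$ secures $(D_t\setminus Q_t)\cap W$. When $t$ is a leaf, this set is empty and the conclusion is trivial.

Next take $A=(D_t\setminus Q_t)\cap R_t$ and $B=O_t\cap R_t$. Both $X_t$ and $Y_t\cup Z_t$ separate $A$ from $B$. By Lemma 6 again, $Y_t\cup Z_t$ secures $(D_t\setminus Q_t)\cap W$.

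Finally let $C$ be a component of $G-Y_t$ meeting $D_t\cap W$. It is a target, and $C\cap W\subseteq D_t$ by the definition of $Y_t$. Apply the marking rule with the candidate $\beta=Y_t\cup Z_t$. A component of $G-\beta$ touching $C$ lies inside $C$. If it meets $W$, it meets $(D_t\setminus Q_t)\cap W$, because $Q_t\cap W\subseteq Z_t$. It is therefore contained in a marked target. Hence $C$ is marked, which proves (7.3).

For the child $t$ of the root we have $D_t=V$. The labelling defining $Y_t$ has only one non-empty class, so $Y_t$ is empty. By (7.3), every component of $G$ meeting $W$ lies in a marked target. The empty candidate now marks $V$, and the proposition is proved. ∎

## 8. COMPUTATIONAL ASPECTS

The complete algorithm starts with one node and adds the others one at a time. Each new node is placed in every bag of the present tree. The following steps are then repeated on the subgraph induced by the nodes added so far.

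1. Choose a heaviest bag $W$, compute the stored cuts, and carry out the marking.
2. If $V$ is marked, construct a solution by Lemma 4, replace the present tree by Lemma 5, and return to step 1.
3. Otherwise proceed to the next node, or stop if there is none.

From now on $k$ and $\Theta^*$ refer to the whole graph. The optimum for an induced subgraph is at most $k$. By the proposition, $h\le(1+1/q)k$ whenever step 3 is reached, and this proves (1.1). The algorithm does not need to know $k$. A single node has weight at most $k$, so $h\le3k$ at all times. Thus every bag of the present tree, and every light set, has at most $3k$ nodes.

We next count the objects involved. There are at most $(n+1)^{2q}$ skeletons, each with at most $3k(2q+1)$ nodes. The number of labellings is therefore at most

$$N=(n+1)^{2q}\,4^{3k(2q+1)}=(n+1)^{2q}(\Theta^*)^{12q+6}.$$

There are at most $N^2\,2^{6k}$ candidates, and at most $n$ targets for each, besides $V$.

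All the cuts can be found by local computation on the present tree. For a stored cut, give each node one of the labels 1, 2, 3 or 'cut', as prescribed on the skeleton, and require that adjacent uncut nodes have equal labels. We minimise the product of the state space sizes of the cut nodes. This is a propagation with minimisation in place of summation, on tables with at most $4^{3k}=(\Theta^*)^6$ entries. The separator in a splice is found in the same way, with two labels besides 'cut'. Weights are compared through products of integers, so the arithmetic is exact.

Marking takes time polynomial in $n$ and the number of candidates. Each certificate requires at most $n$ splices. After each splice we merge any closed bag into a neighbouring closed bag that contains it. This leaves at most $n+1$ closed sites, and there are at most $n$ open leaves because territories are disjoint. Certificates therefore stay of size polynomial in $n$. Lemma 5 requires at most $n$ further splices.

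Finally, $2^h$ is an integer not exceeding $(\Theta^*)^3$. Each execution of step 2 reduces either this integer or the number of bags attaining it, and there are at most $n$ bags. Hence step 2 is executed at most $n(\Theta^*)^3$ times for each new node. The total time is $(n\Theta^*)^{O(q)}$, which completes the proof of the theorem. ∎

## 9. EXTENSIONS

### 9.1. *Lower Bounds for a Given Network*

Steps 1 and 2 can be applied to the output of any heuristic, in time $(n\Theta)^{O(q)}$, where $\Theta$ is that heuristic's largest table. When marking fails, the proposition shows that

$$(2^{h})^{q/(q+1)}\le\Theta^*\le2^{h}.$$

The user thus obtains a tree together with a guarantee of how far it can be from the best one.

### 9.2. *Limits on the Running Time*

Bonnet (2025) has shown that approximating treewidth within a factor 1.00005 is NP-hard; see also Bonnet (2026). The first of these papers further shows that, under the exponential time hypothesis, some fixed ratio greater than 1 requires time $2^{\Omega(n/\log^c n)}$ for a constant $c$. Since $\tau<n$, it follows under that hypothesis that, for small $\varepsilon$, the linear dependence of our exponent on $\tau$ is best possible up to polylogarithmic factors.

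### 9.3. *Some Open Questions*

The only loss in the argument is the term $k/q$ in (7.2), paid for holding two cuts in one piece. Removing it by this method would require too many bags in a skeleton, and we do not know whether $\Theta^*$ itself can be attained in time polynomial in $K^*$. The factor $n^{O(q)}$ arises only from the choice of those bags, and a more selective search might replace it by a fixed power of $n$. It would also be useful to remove the factor $n$ from the bound on the total state space, so as to obtain $K\le(K^*)^{1+\varepsilon}$. This would require attention to the number of large cliques as well as to their size.
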